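\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\col}{\mathrm{col}}

\title{A short proof of the floating point error bound\\ for simplex derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simplex derivative approximates a gradient by applying the pseudo-inverse of a
matrix of directions to a combination of function values. Chen, Hare, and Wiebe
bounded the floating point error that arises from the pseudo-inverse and the
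function values. They assume that the matrix has full column rank and is not too
ill-conditioned, that its pseudo-inverse is computed by a mixed forward-backward
stable algorithm, and that the function values are accurate to machine precision.
Their proof depends on the perturbation theory of pseudo-inverses. We give a short,
self-contained proof of the same bound, with the same assumptions and constants, in
which that theory is replaced by expanding one squared norm and completing a square.
We also show that the constant $\sqrt2$ in the bound cannot be lowered under these
assumptions, and that the bound extends to matrices of full row rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) is concerned with problems in which the objective
function can be evaluated but its derivatives cannot \cite{AH,CSV}. Many DFO
algorithms replace the gradient by a \emph{simplex derivative}, which is obtained
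from the function values on a finite sample set by one pseudo-inversion. The standard
examples are the generalized simplex gradient (GSG) \cite{Regis} and the generalized
centred simplex gradient (GCSG) \cite{HJP}. The adapted centred simplex gradient
\cite{CH} and its generalized version (GACSG) \cite{CHW} allow for sample sets that
are not exactly symmetric.

On a computer, neither the pseudo-inverse nor the function values are exact. The main
theorem of Chen, Hare, and Wiebe \cite[Subsection~3.3]{CHW} bounds the joint effect of
these two errors. It assumes that the matrix has full column rank, that the algorithm
for the pseudo-inverse is mixed forward-backward stable, that the condition number is
below a threshold of the order of the reciprocal of machine precision, and that the
relative errors in the function values are at most machine precision. It is restated
as Theorem~\ref{thm:main} below.

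The proof in \cite{CHW} goes through three lemmas and two preliminary theorems, and it
takes its central estimate from Smoktunowicz and Wr\'obel \cite{SW}. Behind that
estimate is the inequality of Wedin \cite{Wedin},
\begin{equation}\label{eq:wedin}
  \|M^\dagger-A^\dagger\|\le\sqrt2\,\|A^\dagger\|\,\|M^\dagger\|\,\|M-A\|,
\end{equation}
for matrices $A$ and $M$ of the same size and of full rank. The classical proof
\cite{Stewart,Wedin} first derives a decomposition of $M^\dagger-A^\dagger$ into three
products of pseudo-inverses and orthogonal projectors. It then discards one product by
the rank assumption, estimates the other two by comparing projectors onto subspaces of
equal dimension, and combines them by orthogonality. The comparison of projectors can
be avoided if $\|M^\dagger\|$ is only needed through an upper bound. Lawson and Hanson
\cite[Chapters~8 and~9]{LH} obtain bounds of this kind for minimum norm solutions,
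again starting from the decomposition. A related bound with the constant $\sqrt2$ is
given by Zeng \cite{Zeng}.

In this paper, we prove the theorem of \cite{CHW} without decomposing a difference of
pseudo-inverses, without projectors, and without citing any perturbation result. We
compare the exact and perturbed simplex derivatives directly as vectors. Their
difference satisfies two linear equations. Squaring one and substituting the other
leaves a scalar quadratic, whose maximum gives the required estimate
(Lemma~\ref{lem:square}). The theorem then follows from the triangle inequality.

The estimate in Lemma~\ref{lem:square} is classical in content, as it also follows
from Wedin's decomposition; the contribution is the shorter route. Eliminating an
auxiliary variable by completing a square is a familiar device in a posteriori error
estimation for differential equations, in the tradition of Prager and Synge \cite{PS}.
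Our one-line bound on the norm of the computed pseudo-inverse is the one used in
\cite{CHW,SW}.

We fix notation in the rest of this section and recall the general form of a simplex
derivative in Section~\ref{sec:simplex}. Section~\ref{sec:fpe} contains the entire
proof. Section~\ref{sec:examples} specializes the estimate to the GSG, GCSG, and GACSG
and examines the constant $\sqrt2$. Section~\ref{sec:delta} draws a consequence for
the size of the sample set, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the spectral norm. For a matrix $M$, we
write $\col(M)$ for its column space, $M^\dagger$ for its Moore--Penrose
pseudo-inverse, and $\kappa(M)=\|M\|\,\|M^\dagger\|$ for its condition number. The
vectors $\mathbf 0$ and $\mathbf 1$ have all entries equal to $0$ and $1$,
respectively. Machine precision is denoted by $\epsilon^*$.

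If $M$ has full column rank, then
\begin{equation}\label{eq:facts}
  (M^\top)^\dagger=(M^\dagger)^\top=M(M^\top M)^{-1}
  \qquad\text{and}\qquad
  \min_{\|w\|=1}\|Mw\|=\frac1{\|M^\dagger\|}.
\end{equation}
By the first formula, $h=(M^\top)^\dagger b$ is the unique solution of $M^\top h=b$ in
$\col(M)$. These are the only facts about pseudo-inverses that the proof needs.

\section{Simplex derivatives}\label{sec:simplex}

We work with the general form introduced in \cite{CHW}.

\begin{definition}[Simplex derivative]
Let $f:\R^n\to\R$, let $\Y=\{y_0,\dots,y_q\}\subseteq\R^n$, and let
$\f(\Y)=[f(y_0)\ \cdots\ f(y_q)]^\top$. The \emph{simplex derivative} associated with
$A\in\R^{n\times z}$ and $B\in\R^{z\times(q+1)}$ is
\[
  \nabla_Xf(\Y)=(A^\top)^\dagger B\,\f(\Y).
\]
\end{definition}

To describe the three examples, take directions $L=[d_1\ \cdots\ d_p]$ and
$\widetilde L=[\widetilde d_1\ \cdots\ \widetilde d_p]$, and put
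$k_i=\|\widetilde d_i\|/\|d_i\|$ and $D=\mathrm{diag}(k_1^2,\dots,k_p^2)$. In each row
below, $i$ runs from $1$ to $p$ and $z=p$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Sample points & $A$ & $B$\\ \hline
GSG & $y_0,\ y_0+d_i$ & $L$ & $[\,-\mathbf 1,\ I_p\,]$\\
GCSG & $y_0,\ y_0+d_i,\ y_0-d_i$ & $2L$ & $[\,\mathbf 0,\ I_p,\ -I_p\,]$\\
GACSG & $y_0,\ y_0+d_i,\ y_0-\widetilde d_i$ & $LD+\widetilde L$
      & $[\,\mathbf 1-D\mathbf 1,\ D,\ -I_p\,]$\\ \hline
\end{tabular}
\end{center}

\section{Floating point errors}\label{sec:fpe}

The error model is that of \cite{CHW}: the pseudo-inverse and the function values are
inexact, while $A$, $B$, and the matrix-vector products are treated as exact.

\subsection{Floating point error in matrix inversion}

The following notion of stability is the one in \cite{CHW,SW}, written for the matrix
$A^\top$.

\begin{definition}[Mixed forward-backward stability]\label{def:stable}
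An algorithm for $(A^\top)^\dagger$ is \emph{mixed forward-backward stable with
constant $C$} if, for its output $G$, there are $E,F\in\R^{n\times z}$ such that
\[
  G+F=\big((A+E)^\top\big)^\dagger,\qquad
  \|E\|\le C\epsilon^*\|A\|,\qquad \|F\|\le C\epsilon^*\|G\|.
\]
\end{definition}

The error $F$ enters linearly, so the only real task is to control the effect of $E$.

\begin{lemma}\label{lem:square}
Let $A,E\in\R^{n\times z}$ and $M=A+E$. Suppose that $s>0$ satisfies
$\|Aw\|\ge s\|w\|$ and $\|Mw\|\ge s\|w\|$ for all $w\in\R^z$. Let $b\in\R^z$,
$g=(A^\top)^\dagger b$, and $h=(M^\top)^\dagger b$. Then
\[
  \|g-h\|\le\frac{\sqrt2\,\|E\|\,\|g\|}{s}.
\]
\end{lemma}

\begin{proof}
Both matrices have full column rank, so $A^\top g=b=M^\top h$, and we can write
$g=Au$ and $h=Mv$. With $w=u-v$, this gives
\[
  Mw-(g-h)=Eu\qquad\text{and}\qquad M^\top(g-h)=E^\top g.
\]
Take squared norms in the first equation and use the second for the cross term:
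\[
  \|g-h\|^2=\|Eu\|^2+2w^\top E^\top g-\|Mw\|^2 .
\]
Completing the square in $\|w\|$, we have
\[
  2w^\top E^\top g-\|Mw\|^2\le 2\|w\|\,\|E\|\,\|g\|-s^2\|w\|^2
  \le\frac{\|E\|^2\|g\|^2}{s^2}.
\]
The term $\|Eu\|^2$ has the same upper bound, because $s\|u\|\le\|Au\|=\|g\|$.
\end{proof}

\subsection{Floating point errors in matrix inversion and function evaluations}

We can now prove the theorem of Chen, Hare, and Wiebe.

\begin{theorem}[Floating point error of a simplex derivative \cite{CHW}]\label{thm:main}
Suppose that $A\in\R^{n\times z}$ has full column rank, and that $G$ is the value of
$(A^\top)^\dagger$ computed by a mixed forward-backward stable algorithm with constant
$C$, where $C\epsilon^*\kappa(A)<1$. Suppose that the vector $\overline{\f}(\Y)$ of
computed function values has entries $(1+\epsilon_i)f(y_i)$ with
$|\epsilon_i|\le\epsilon^*$. Let $f_M=\max_i|f(y_i)|$ and
$\overline{\nabla_Xf}(\Y)=GB\,\overline{\f}(\Y)$. Then
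\begin{multline}\label{eq:main}
  \big\|\nabla_Xf(\Y)-\overline{\nabla_Xf}(\Y)\big\|\\
  \le\sqrt{q+1}\,f_M\|A^\dagger\|\,\|B\|\,\epsilon^*
  \left(\frac{\sqrt2\,C\kappa(A)}{1-C\kappa(A)\epsilon^*}
  +\frac{C+1}{(1-C\epsilon^*)(1-C\kappa(A)\epsilon^*)}\right).
\end{multline}
\end{theorem}

\begin{proof}
Take $E$ and $F$ from Definition~\ref{def:stable}, and put
\[
  M=A+E,\qquad \eta=C\epsilon^*,\qquad
  s=\frac1{\|A^\dagger\|}-\eta\|A\|=\frac{1-\eta\kappa(A)}{\|A^\dagger\|}>0 .
\]
By \eqref{eq:facts} and $\|E\|\le\eta\|A\|$, both $\|Aw\|$ and $\|Mw\|$ are at least
$s\|w\|$ for every $w$. Hence $\|G\|\le\|M^\dagger\|+\|F\|\le 1/s+\eta\|G\|$. Since
$\eta\le\eta\kappa(A)<1$, this means $\|G\|\le1/((1-\eta)s)$.

Let $b=B\f(\Y)$, $\overline b=B\overline{\f}(\Y)$, $g=\nabla_Xf(\Y)$, and
$h=(M^\top)^\dagger b=(G+F)b$. The error is
\[
  g-G\overline b=(g-h)+Fb+G(b-\overline b).
\]
Lemma~\ref{lem:square} bounds the first term and the estimate of $\|G\|$ bounds the
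other two, so
\begin{equation}\label{eq:refined}
  \|g-G\overline b\|\le\frac1s\left(\sqrt2\,\eta\|A\|\,\|g\|
  +\frac{\eta\|b\|+\|b-\overline b\|}{1-\eta}\right).
\end{equation}
With $\beta=\sqrt{q+1}\,f_M\|B\|$, we have $\|b\|\le\beta$,
$\|b-\overline b\|\le\beta\epsilon^*$, and $\|A\|\,\|g\|\le\kappa(A)\beta$. Therefore
\begin{equation}\label{eq:beta}
  \|g-G\overline b\|\le\frac{\beta\epsilon^*}{s}
  \left(\sqrt2\,C\kappa(A)+\frac{C+1}{1-\eta}\right),
\end{equation}
which is \eqref{eq:main}.
\end{proof}

\begin{remark}[Full row rank]
Inequality \eqref{eq:main} remains true if $A$ has full row rank instead of full
column rank. In that case $\|A^\top w\|$ and $\|M^\top w\|$ are at least $s\|w\|$ for
all $w\in\R^n$, so the estimate of $\|G\|$ is unchanged. Applying
Lemma~\ref{lem:square} to $A^\top$ and $M^\top$, for every right-hand side, gives
$\|A^\dagger-M^\dagger\|\le\sqrt2\,\eta\kappa(A)/s$. Transposition preserves the norm,
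so $\|g-h\|\le\sqrt2\,\eta\kappa(A)\beta/s$, and \eqref{eq:beta} follows as before. We
do not claim \eqref{eq:refined} in this case.
\end{remark}

\section{Examples}\label{sec:examples}

The proof of \eqref{eq:beta} uses only two properties of $\beta$, namely
$\|b\|\le\beta$ and $\|b-\overline b\|\le\beta\epsilon^*$. For a specific simplex
derivative, a suitable $\beta$ can be read off from the rows of $B$.

\begin{example}[GSG, GCSG, and GACSG]
Suppose that the assumptions of Theorem~\ref{thm:main} hold, and let $r_i$ be the sum
of the absolute values of the entries in row $i$ of $B$. Then $|b_i|\le r_if_M$ and
$|b_i-\overline b_i|\le r_if_M\epsilon^*$, so \eqref{eq:beta} holds with
$\beta=f_M(\sum_ir_i^2)^{1/2}$. For the GSG and GCSG, every $r_i$ equals $2$ and
$\beta=2\sqrt p\,f_M$. For the GSG, this is the tighter bound that is derived
separately in \cite[Section~4]{CHW}. For the GACSG, we have
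$r_i=|1-k_i^2|+k_i^2+1=2\max\{1,k_i^2\}$.
\end{example}

The next example shows that the proof loses nothing in the constant $\sqrt2$.

\begin{example}[The constant $\sqrt2$ cannot be lowered]
Let $0<t<1$, $\epsilon^*=t^2$, and $C=1$. With $e_1,\dots,e_4$ the coordinate vectors
of $\R^4$, take
\[
  A=[\,t^{-1}e_1,\ e_2,\ e_3\,],\qquad E=[\,\mathbf 0,\ te_4,\ te_2\,],\qquad F=0 .
\]
Then $\|A^\dagger\|=1$, $C\epsilon^*\kappa(A)=t$, and $\|E\|=t=C\epsilon^*\|A\|$, so
Definition~\ref{def:stable} permits the output $G=((A+E)^\top)^\dagger$. Let
$b=[0\ 1\ 0]^\top$, $q=1$, $B=[\,b,\ -b\,]$, and
$\f(\Y)=\overline{\f}(\Y)=[\frac12,\ -\frac12]^\top$. Then $B\f(\Y)=b$ and
$\sqrt{q+1}\,f_M\|B\|=1$. We have
\[
  \nabla_Xf(\Y)=e_2\qquad\text{and}\qquad
  \overline{\nabla_Xf}(\Y)=\frac{(1+t^2)(e_2+te_4)-t(e_3+te_2)}{1+t^2+t^4},
\]
since the second vector lies in $\col(A+E)$ and is mapped to $b$ by $(A+E)^\top$. As
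$t\to0$, the difference of these vectors is $t(e_3-e_4)+\mathcal O(t^3)$, of norm
$\sqrt2\,t+\mathcal O(t^3)$. The right-hand side of \eqref{eq:main} is
$\sqrt2\,t+\mathcal O(t^2)$. Thus Theorem~\ref{thm:main} becomes false if $\sqrt2$ is
replaced by any smaller absolute constant.
\end{example}

\section{Minimal choice of \texorpdfstring{$\Delta$}{Delta}}\label{sec:delta}

Suppose that a sample set of fixed shape is scaled about $y_0$ by a factor $\Delta$,
so that $A=\Delta\widehat A$ with $\widehat A$ and $B$ fixed. In \eqref{eq:main}, both
sources of error are then multiplied by $1/\Delta$. The intermediate estimate
\eqref{eq:refined} shows that only the error in the function values needs this factor.
Write $\eta=C\epsilon^*$ and $\kappa=\kappa(\widehat A)=\kappa(A)$.

\begin{corollary}\label{cor:delta}
In this setting, suppose that the assumptions of Theorem~\ref{thm:main} hold for all
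$\Delta\in(0,\bar\Delta]$, and let $f_M$ now be a positive bound for $|f|$ on all of
these sample sets. Suppose that $f$ is differentiable at $y_0$, and let $g_0$ be the
orthogonal projection of $\nabla f(y_0)$ onto $\col(\widehat A)$. Suppose also that
$\|g_0-\nabla_Xf(\Y)\|\le a\Delta^N$ on $(0,\bar\Delta]$, for constants $a>0$ and
$N\ge1$. Define
\[
  \rho=\frac{\eta\kappa}{1-\eta\kappa}\left(\sqrt2+\frac1{1-\eta}\right)
  \qquad\text{and}\qquad
  c=\frac{\sqrt{q+1}\,f_M\|\widehat A^\dagger\|\,\|B\|\,\epsilon^*}
         {(1-\eta)(1-\eta\kappa)} .
\]
Then, for all $\Delta\in(0,\bar\Delta]$,
\[
  \big\|g_0-\overline{\nabla_Xf}(\Y)\big\|
  \le\rho\|g_0\|+(1+\rho)a\Delta^N+\frac c\Delta .
\]
If $B\ne0$, then this upper bound is smallest at
$\Delta=\min\big\{\bar\Delta,\ \big(c/(N(1+\rho)a)\big)^{1/(N+1)}\big\}$.
\end{corollary}

\begin{proof}
Since $\|b\|=\|A^\top g\|\le\|A\|\,\|g\|$, inequality \eqref{eq:refined} gives
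$\|g-G\overline b\|\le\rho\|g\|+c/\Delta$. The bound follows from
$\|g\|\le\|g_0\|+a\Delta^N$ and the triangle inequality. It is strictly convex in
$\Delta$ when $c>0$, and differentiation gives the minimizer.
\end{proof}

For comparison, the coefficient of $1/\Delta$ obtained from \eqref{eq:main} is
$c\,\big(\sqrt2\,C\kappa(1-\eta)+C+1\big)$. Corollary~\ref{cor:delta} removes the last
factor, at the cost of the terms involving $\rho$, which are small when
$\eta\kappa$ is small.

\section{Conclusion}\label{sec:concl}

We proved the floating point error bound of Chen, Hare, and Wiebe, under its original
assumptions and with its original constants, by completing one square and applying the
triangle inequality. The argument also covers matrices of full row rank and, for full
column rank, measures the inversion error relative to the simplex derivative itself.
As in \cite{CHW}, rounding in the formation of $A$ and $B$ and in the matrix-vector
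products lies outside the model. Including these errors in \eqref{eq:refined} would be
a natural next step.

\end{document}
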